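# A Cubic Trade-off between Time and Outlier Violation for $k$-Median with Fair Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *$k$-Median with Fair Outliers*, every group of clients has its own outlier budget. The known bi-criteria algorithms exceed these budgets by a factor that is linear in $k$ or in the number of groups. We ask how small this violation can be as a function of $k$ when the number of groups is arbitrary.

Assuming the Exponential Time Hypothesis, we show that for all fixed $0<\alpha<1/5$ and $\epsilon>0$, violation $k^{\alpha}$ cannot be achieved in time $2^{k^{1-3\alpha-\epsilon}}n^{O(1)}$, whatever the approximation factor for the cost. In particular, no polynomial time algorithm has violation $k^{1/5-\epsilon}$.

The exponent $1-3\alpha$ is optimal. We give a randomized $O(\log k)$-approximation with violation $T\operatorname{polylog}k$ in time $2^{k/T^3}n^{O(1)}$. At violation $k^{1/4}\operatorname{polylog}k$ it runs in polynomial time. We do not close the gap between $1/5$ and $1/4$.

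## 1 Introduction

A few remote clients can dominate the $k$-median objective, so it is common to let a solution leave some clients unserved [8]. A single budget for such outliers may be spent entirely on one community. Almanza et al. [2] and Dabas, Khuller and Rivkin [12] therefore study a model with one budget per group.

**Definition 1.1 ($k$-Median with Fair Outliers).** The input consists of facilities $\mathcal F$ and clients $C=C_1\sqcup\dots\sqcup C_\omega$ in a metric $d$, integer budgets $\ell_1,\dots,\ell_\omega$, and an integer $k\ge2$. Clients may be co-located. A solution opens a set $F\subseteq\mathcal F$ of at most $k$ facilities and discards some clients. Its cost is the sum of $d(j,F)$ over the remaining clients. It has *violation* $T$ if it discards at most $T\ell_g$ clients of each group $C_g$. Costs are compared with $\mathrm{OPT}$, the least cost at violation $1$.

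We write $n$ for the input length. Almanza et al. [2] obtain a constant approximation with violation $3k+2$. Dabas et al. [12] remove the dependence on $k$, and obtain a $4(1+\omega/\epsilon)$-approximation with violation $\omega+\epsilon$. When there are many groups, this leaves open whether a polynomial dependence on $k$ is necessary.

### 1.1 Our Contributions

Our main result shows that it is necessary, assuming the Exponential Time Hypothesis (ETH).

**Theorem 1.2.** *Assume ETH, and fix $0<\alpha<1/5$ and $\epsilon>0$. For an arbitrary number of groups, no deterministic algorithm running in time $2^{k^{1-3\alpha-\epsilon}}n^{O(1)}$ has violation $k^\alpha$ and a finite approximation factor. This holds even on the real line. Under randomized ETH it also holds for randomized algorithms.*

We next show that this time bound cannot be raised, and that a linear dependence on $k$ can be avoided.

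**Theorem 1.3.** *For every $1\le T\le k$ there is a randomized $O(\log k)$-approximation with violation $O(T\log^{10}k)$ and running time $2^{k/T^3}n^{O(1)}$, for any metric and any number of groups. For $T=k^{1/4}$ it runs in polynomial time.*

Thus, under randomized ETH and for fixed $0<\alpha<1/5$, the time needed for violation $k^\alpha$ is $2^{k^{1-3\alpha\pm o(1)}}n^{O(1)}$. Under the same hypothesis, the best violation exponent in polynomial time lies between $1/5$ and $1/4$. Our cost factor is $O(\log k)$, whereas that of [2] is constant.

The cube has the following source. Suppose that we must close $s$ of $O(k)$ open facilities.

- If $s\ge k/T$, threshold rounding of an LP suffices.
- Otherwise it suffices to close $s/T\le k/T^2$ facilities within budget, and to repeat this $T$ times.
- Where randomized rounding fails, a container lemma reduces the amount of guessing by a third factor of $T$.

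To match this, we construct a proof system that remains sound when the prover may give $T$ answers to every question. It needs only about $T$ constraints per variable.

### 1.2 Organization of the paper

Section 2 discusses earlier work. Section 3 gives the algorithm and Section 4 gives the lower bound. These two sections are independent and use separate notation.

## 2 Related Work

***Fairness for Outliers:*** The closest results are [2] and [12]. The latter also proves W[1]-hardness, parameterized by $\omega$, of the exact problem. Agrawal et al. [1] give approximations parameterized by $k$ and the number of outliers. Anegg et al. [3] show that colorful $k$-center with exact budgets is inapproximable when the number of colors is unbounded.

***Min-Max Selection:*** If every client is located at a facility, finding a solution of cost zero amounts to the min-max selecting items problem. That problem has no constant approximation unless P = NP [16], and it has an $O(\log\omega/\log\log\omega)$-approximation [13]. Bhattacharya et al. [6] prove hardness of the same order for robust $k$-median on uniform metrics, under a subexponential time assumption. We know of no earlier lower bound on the violation that is stated as a power of $k$.

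***Sources of the Techniques:*** Trade-offs between time and approximation for other problems appear in [7, 11].

The algorithm uses filtering [18], the reverse greedy analysis of [10], and repeated partial enumeration as in [11]. The fingerprints in Lemma 3.5 come from the container method [17, 22], and its entropy argument is the one used in correlation rounding [20].

The lower bound uses routing and zero-testing from short PCPs [4, 5], and sparsification by sampling [23]. It glues polynomials along three directions as in [21, 9]. Lemma 4.2(c) adapts the argument of Kalev and Ta-Shma [15] for multiplicity codes.

## 3 $k$-Median with Fair Outliers

Let $m$ be the larger of $4k$ and a large absolute constant, and let $\lambda=\lceil\ln m\rceil$. Pad the input so that $n\ge m$. Throughout this section $T\ge64\lambda^3$ is an integer. We reduce to the following problem.

**Definition 3.1 (Selection with Penalties).** We are given a set $U$ of at most $m$ items and at most $n$ *rows*. Row $c$ has a weight $w_c\ge0$ and a vector $a_c\in[0,1]^U$. Identifying sets with indicator vectors, put
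$$P_\tau(x)=\sum_c w_c\max\{0,\ a_c\cdot x-\tau\}.$$
We are also given $\pi\ge0$ and an integer $s\ge1$. We are promised a set $S\subseteq U$ of size $s$ with $P_1(A)\le\pi|A|$ for all $A\subseteq S$.

**Theorem 3.2.** *With probability $\Omega(1/m)$ we can find a nonempty $X\subseteq U$ and a positive integer $\tau$ such that*
$$P_\tau(X)\le5\pi|X|,\qquad \tau=O(\lambda^5T)\min\{1,|X|/s\}.\tag{1}$$
*The running time is $2^{O(\lambda^3m/T^3)}n^{O(1)}$. It is $n^{O(1)}$ if $n<m^{4T}$.*

The proof is in Section 3.3.

### 3.1 Our Algorithm

Let $\beta=1/(100\lambda)$.

1. Guess $\Delta\in[\mathrm{OPT},2\,\mathrm{OPT}]$.
2. Find a set $F$ of at most $4k$ facilities with violation $2$ and cost at most $12\,\mathrm{OPT}$.
3. While $\sigma=|F|-k$ is positive, perform the following round. Assign each remaining client to a nearest open facility, and let $\Phi$ be the current cost. Put $\pi=8(\Delta+\beta\Phi)/\sigma$ and $s=\lceil\beta\sigma/16\rceil$.

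   (a) For each $i\in F$ fix a nearest other facility $\nu(i)\in F$. Mark each facility independently with probability $\beta$. Let $U$ consist of the marked $i$ for which $\nu(i)$ is unmarked. For a client $j$ assigned to $U$, let $\delta_j=d(j,F\setminus U)-d(j,F)$.

   (b) For each $i\in U$ and group $g$, call the $\ell_g$ clients of $g$ at $i$ with largest $\delta_j$ *droppable* (all of them, if there are fewer). Remove $i$ from $U$ if its other clients have total $\delta_j$ above $\pi$. The values $\delta_j$ are not recomputed.

   (c) For each group $g$, let $t_1>t_2>\cdots$ be the positive values of $\delta_j$ on its droppable clients, followed by $0$. For each positive $t_l$ create a row of weight $\ell_g(t_l-t_{l+1})$. Its entry at $i$ is the number of droppable clients of $g$ at $i$ with $\delta_j\ge t_l$, divided by $\ell_g$.

   (d) Apply Theorem 3.2. If the output does not satisfy (1), return to (a). Abandon the guess after $m^3$ attempts.

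   (e) In each group $g$, discard the $\tau\ell_g$ droppable clients at $X$ with largest $\delta_j$. Close the $\min\{|X|,\sigma\}$ facilities of $X$ whose remaining clients have the smallest total $\delta_j$.
4. Return the cheapest solution over all guesses.

### 3.2 Analysis

**Proposition 3.3.** *Step 1 needs polynomially many guesses, and Step 2 takes polynomial time.*

*Proof.* Either $\mathrm{OPT}=0$, or it lies between some client-facility distance and $n$ times that distance. This gives the guesses.

For Step 2, solve the standard LP. It minimizes $\sum_jD_j$, where $D_j=\sum_i d(i,j)x_{ij}$, over nonnegative variables with
$$\sum_ix_{ij}+z_j\ge1,\qquad x_{ij}\le y_i,\qquad \sum_iy_i\le k,\qquad \sum_{j\in C_g}z_j\le\ell_g.$$
Discard the clients with $z_j\ge1/2$. For any other client, the ball of facilities within distance $4D_j$ has $y$-mass at least $1/4$. Greedily choose disjoint balls in increasing order of $D_j$, and open one facility in each. At most $4k$ facilities are opened, and each remaining client $j$ has one within $12D_j$. ∎

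**Lemma 3.4.** *For a correct guess, each attempt satisfies the promise of Definition 3.1 with probability at least $\beta/16$.*

*Proof.* By (c), for an integer $\tau$ the value $P_\tau(A)$ is the total $\delta_j$ of the droppable clients at $A$ after the largest $\tau\ell_g$ values of each group are removed.

Fix an optimal solution, and let $o_j$ be the cost of a client that it serves. Map each optimal facility to a nearest member of $F$, and let $Q$ be the image. Then $|Q|\le k$ and $d(j,Q)\le d(j,F)+2o_j$. Fix $S_0\subseteq F\setminus Q$ of size $\sigma$.

Let $i\in S_0$ and condition on $i\in U$. Let $j$ be a client at $i$ that the optimum serves. If the member of $Q$ nearest to $j$ is unmarked, then $\delta_j\le2o_j$. It is marked with probability at most $\beta$, and in every case
$$\delta_j\le d(i,\nu(i))\le d(i,Q)\le2d(j,F)+2o_j.$$
So these clients have expected total $\delta_j$ at most $e_i=\sum_j(2o_j+2\beta d(j,F))$. Since $\sum_{i\in S_0}e_i\le\pi\sigma/4$, at least half of $S_0$ has $e_i\le\pi/2$.

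Let $S$ consist of those $i\in S_0\cap U$ for which this total is at most $\pi$. By Markov's inequality,
$$\mathbb E|S|\ge\frac\sigma2\cdot\frac{\beta(1-\beta)}2\ge\frac{\beta\sigma}8.$$
As $|S|\le\sigma$, we have $|S|\ge s$ with probability at least $\beta/16$. The optimum discards at most $\ell_g$ clients of each group. Hence $S$ survives (b), and $P_1(A)\le\pi|A|$ for all $A\subseteq S$. ∎

*Proof of Theorem 1.3.* There are at most $3k$ rounds. By Lemma 3.4 and Theorem 3.2, a correct guess completes all of them with probability $1-e^{-\Omega(m)}$.

Consider a round that closes $x$ facilities. It adds $\tau=O(\lambda^6T)\,x/\sigma$ to the violation. The clients left at $X$ have total $\delta_j$ at most $6\pi|X|$, so the cost grows by at most $6\pi x$. Therefore $\Delta+\beta\Phi$ is multiplied by at most $1+48\beta x/\sigma$.

Over all rounds, $\sum x/\sigma\le\sum_{i\le3k}1/i\le2\lambda$. So the final violation is $O(\lambda^7T)$, and $\Delta+\beta\Phi$ grows by a factor less than $e$ in total. For a correct guess the final cost is thus $O(\lambda)\,\mathrm{OPT}$.

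Given the parameter $T_0$ of the theorem, take $T=\lceil c\lambda^3T_0\rceil$ for a large constant $c$. This gives the stated violation and time. If $T_0=k^{1/4}$, then either $n<m^{4T}$ or $2^{k/T_0^3}=2^{T_0}\le n$. In both cases the time is polynomial. ∎

### 3.3 Solving the Selection Problem

We use two elementary facts.

- *Sorting.* If at most $m$ nonnegative numbers have sum $\Sigma$, then for some $l$ the $l$ largest are all at least $\Sigma/(2\lambda l)$.
- *Chernoff bound.* A sum of independent variables in $[0,a]$, with mean at most $y/6$, reaches $y$ with probability at most $2^{-y/a}$.

Call $A\subseteq U$ *cheap* if $P_1(A)\le\pi m$. The set $S$ is cheap, and subsets of cheap sets are cheap. The *rank* $\rho(W)$ is the size of a largest cheap subset of $W$.

An *order* is a power of two $L$ with $4\le L\le4m$ and $m^{TL}\le n$. A *witness of order $L$* is a set of $TL$ items with rank less than $L$. Witnesses obstruct randomized rounding. The next lemma shows that many witnesses force cheap sets into a few small containers.

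**Lemma 3.5.** *Suppose $U'\subseteq U$ contains at least $(T/2)^{TL}$ witnesses of order $L$. In time $n^{O(1)}$ we can find $V\subseteq U'$ with $|V|=\Omega(T^2L/\lambda^2)$, together with $m^{O(L)}$ subsets of $V$ called containers. Each container has size $O(\lambda^5|V|/T)$, and every cheap subset of $V$ lies in one of them.*

*Proof.* Put $M=TL$ and $D=MT/150$. Let $(v_1,\dots,v_M)$ be a uniformly random witness of order $L$ in $U'$, listed in random order. Let $\mu_j$ be the law of $v_{j+1}$ given $v_1,\dots,v_j$. By symmetry it is also the conditional law of $v_M$. So its expected entropy $h_j$, in nats, is nonincreasing in $j$, and it is at most $\lambda$. Moreover
$$\sum_{j<M}h_j\ge\ln\big(M!\,(T/2)^M\big)\ge M(\ln(MT)-2).$$
It follows that $h_j\ge\ln(MT)-3\ge\ln D+2$ for $j\le M/\lambda$.

*Choosing $V$.* Let $z=\lfloor M/(64\lambda^3)\rfloor$. Among the first $32\lambda^2$ windows of length $z$ there is one with $h_a-h_{a+z}\le1/(32\lambda)$. Let $J$ be uniform in $\{a,\dots,a+z-1\}$. Relative entropy dominates squared Hellinger distance, so
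$$\mathbb E\sum_v\Big(\sqrt{\mu_J(v)}-\sqrt{\mu_a(v)}\Big)^2\le h_a-\mathbb E h_J\le\frac1{32\lambda}.$$

Given $v_1,\dots,v_a$, call $v$ *stable* if $\mu_J(v)<\mu_a(v)/4$ has conditional probability at most $1/4$. An unstable $v$ contributes at least $\mu_a(v)/16$ to the conditional expectation of the sum. So the expected $\mu_a$-mass of unstable items is at most $1/(2\lambda)$.

Call $v$ *light* if $\mu_a(v)\le1/D$. If the light items have mass $\gamma$, the entropy of $\mu_a$ is at most $\ln D+\gamma\lambda+1$. Hence $\mathbb E\gamma\ge1/\lambda$.

Therefore some prefix $v_1,\dots,v_a$ gives mass at least $1/(2\lambda)$ to light stable items. Condition on this prefix from now on. Sorting gives a set $V$ of stable items and a number $\xi\le1/D$ such that $\mu_a\ge\xi$ on $V$ and $\xi|V|\ge1/(4\lambda^2)$. In particular $|V|\ge D/(4\lambda^2)$.

*The containers.* Let $W=\{v_1,\dots,v_J\}$. For $I\subseteq V$, let $\Gamma(I)$ consist of the $v\in V$ with
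$$\Pr\big[\mu_J(v)\ge\xi/4\ \text{ and }\ \rho(W\cup I\cup\{v\})>\rho(W\cup I)\big]\ge1/4.$$
The containers are the sets $I\cup\Gamma(I)$ with $|I|\le2L$.

For such an $I$, the rank of $\{v_1,\dots,v_j\}\cup I$ never exceeds $3L$. So $v_{J+1}$ raises the rank of $W\cup I$ with probability at most $3L/z$. This probability is also at least $\xi|\Gamma(I)|/16$. Hence $|\Gamma(I)|=O(\lambda^5|V|/T)$, and $|I|\le2L$ satisfies the same bound.

Let $A\subseteq V$ be cheap. Start with $I=\emptyset$. While some $v\in A$ lies outside $I\cup\Gamma(I)$, add it to $I$. Since $v$ is stable and not in $\Gamma(I)$, this raises $\mathbb E\rho(W\cup I)$ by at most $1/2$. The set $I$ is always cheap, so
$$|I|\le\mathbb E\rho(W\cup I)\le L+|I|/2.$$
The process thus stops with $|I|\le2L$ and $A\subseteq I\cup\Gamma(I)$.

All ranks, probabilities and prefixes can be enumerated in time $m^{O(M)}n^{O(1)}=n^{O(1)}$. ∎

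**Lemma 3.6.** *Suppose $B\subseteq U$ contains $s'$ items of $S$. Given $B$ and $s'$, we can find in polynomial time $x\in[0,1]^B$ with $\sum_ix_i\ge s'/2$, and a set of rows called paid. Every unpaid row has $a_c\cdot x\le2$. For every $X$ in the support of $x$ and every $\tau\ge0$, the paid rows contribute at most $4\pi|X|$ to $P_\tau(X)$.*

*Proof.* Minimize $P_1(x)$ subject to $\sum_ix_i=s'$. This is an LP of value at most $\pi s'$. Call $c$ paid if $a_c\cdot x>2$, and let $b_i=\sum_{c\text{ paid}}w_ca_{ci}$. Then $\sum_ib_ix_i\le2\pi s'$. Set $x_i=0$ whenever $b_i>4\pi$. This loses at most half of the mass. ∎

*Proof of Theorem 3.2.* Repeatedly apply Lemma 3.5 and remove the set $V$, which we call a *block*. We end with a set $U_0$ that has fewer than $(T/2)^{TL}$ witnesses of each order $L$.

We try all three cases below and all values of $s'$. If $n<m^{4T}$, there are no orders and $U_0=U$, so we run only Case 1.

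*Case 1: $|S\cap U_0|\ge s/2$.* Apply Lemma 3.6 to $U_0$. Let $R$ contain each $i$ with $x_i\le1/T$ independently with probability $x_i$, and let $X=R\cup\{i:x_i>1/T\}$. Since $\mathbb E|X|\ge s/4$, we have $|X|\ge s/8$ with probability at least $1/(8m)$.

Consider an unpaid row $c$. The set $X\setminus R$ contributes at most $2T$ to $a_c\cdot X$. Let $L^*$ be the largest order, or $2$ if there is none.

First consider the entries that are at most $2/L^*$. If $L^*>2m$, they sum to at most $1$. Otherwise $m^{2TL^*}>n$, and their sum over $R$ reaches $24\lambda T$ with probability at most $2^{-12\lambda TL^*}\le n^{-4}$. We take a union bound over the rows.

The other entries fall into $O(\lambda)$ classes $Z_{c,L}=\{i:2/L<a_{ci}\le4/L\}$, one for each order. Call a class *full* if $R$ contains at least $TL$ of its items. A class that is not full contributes at most $4T$. A class has $x$-mass at most $L$, so it is full with probability at most $2^{-TL}$.

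The set $R$ contains a witness with probability at most $\sum_L2^{-TL}\le m^{-3}$. If it contains none, every full class $Z_{c,L}$ contains a cheap set $A$ of size $L$. Such a set has $a_c\cdot A>2$, so the rows whose class contains a given $A$ have total weight at most $P_1(A)\le\pi m$. Hence the rows with a full class containing a cheap $L$-set have expected total weight at most
$$\sum_L\pi m^{L+1}2^{-TL}\le\pi m^{-4}.$$
Except with probability $m^{-3}$, their weight is at most $\pi/m$, and they contribute at most $\pi$ to $P_\tau(X)$.

Every other unpaid row has $a_c\cdot X=O(\lambda T)$. So with probability at least $1/(8m)-3m^{-3}$, (1) holds for some $\tau=O(\lambda T)$.

*Case 2: $s\le m/T^2$.* Enumerate all sets of size $\lceil s/T\rceil\le m/T^3+1$. Any such subset of $S$ satisfies (1) with $\tau=1$.

*Case 3: $s>m/T^2$, and the blocks contain at least $s/2$ items of $S$.* Group the blocks into batches, ending a batch as soon as it has at least $m/T$ items. There are at most $T+1$ batches. So the items $Z$ of some batch satisfy
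$$s':=|S\cap Z|\ge\frac s8\Big(\frac1T+\frac{|Z|}m\Big).$$

The orders of the blocks in this batch, apart from its last block, sum to $O(\lambda^2m/T^3)$. We can therefore try every choice of one container per block within the stated time. For some choice, the union $B$ of the containers includes $S\cap Z$, and
$$|B|/s'=O\big(\lambda^5m/(sT)\big)=O(\lambda^5T).$$

Apply Lemma 3.6 to $B$, and delete the coordinates below $s'/(4|B|)$. Mass at least $s'/4$ remains. Sorting gives a nonempty set $X$ on which
$$x_i\ge\xi:=\max\Big\{\frac{s'}{4|B|},\ \frac{s'}{8\lambda|X|}\Big\}.$$
With $\tau=\lceil2/\xi\rceil$ the unpaid rows contribute nothing, and (1) holds. ∎

## 4 Lower Bounds

We now prove Theorem 1.2. Let $\varphi$ be a 3-CNF formula with $N$ clauses of three literals each. Under ETH, satisfiability cannot be decided in time $2^{o(N)}$ [14].

Fix an integer $r\ge30$. Hidden constants may depend on $r$, and $N$ is large. Let $q$ be the least prime with $q^{r-4}\ge3N$, and put
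$$\mathbb F=\mathbb F_q,\qquad\theta=q^{-1/r},\qquad h=3\lceil\theta^4q\rceil.$$
A subset of $\mathbb F$ is *small* if it has at most $\theta q$ elements. Note that $4h<\theta q$. Let $T\le q^{r/2}$ be a positive integer, and let $K=Tq^{r+6}$.

We use the following form of the method of pessimistic estimators [19].

**Lemma 4.1.** *Let $\phi_1,\dots,\phi_R$ be $[0,1]$-valued functions on a finite probability space $\Omega$, with means $\mu_l$. For every $z$ there is a sequence of $z$ points on which the sum of each $\phi_l$ lies between $z\mu_l/2-\log_2(2R)$ and $2z\mu_l+\log_2(2R)$. For indicator functions on a uniform space, it can be found in time polynomial in $|\Omega|$, $R$ and $z$.*

*Proof.* The $2R$ functions $(1+\phi_l)/(1+\mu_l)$ and $(1-\phi_l/2)/(1-\mu_l/2)$ have mean $1$. Choose points greedily so that the sum of their running products stays at most $2R$. Then use $2^{\phi}\le1+\phi$, $2^{-\phi}\le1-\phi/2$ and $1+y\le e^y$. ∎

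### 4.1 Encoding the Formula

A *$j$-flat* is a subset of $\mathbb F^r$ obtained by fixing $r-j$ coordinates. The other coordinates are its *free directions*. A *slice* of a flat $G$ is $G_{i,y}=\{p\in G:p_i=y\}$, where $i$ is free. We write $p^{i\to y}$ for $p$ with coordinate $i$ replaced by $y$.

A function $x:G\to\mathbb F^w$ has *low degree* if its entries have degree at most $h$ in each free coordinate. Two such functions that agree on more than $h$ parallel slices are equal.

An *equation in direction $i$* has the form $E(p,x)=0$. Here $E$ is a polynomial of degree at most $3$ in the entries of $x(p^{i\to y})$, $y\in\mathbb F$. For each fixed $p_i$, its coefficients are polynomials of degree at most $h$ in each other coordinate of $p$.

Given a set of equations, a function on $G$ is *valid* if it has low degree and satisfies, at every point of $G$, the equations in the free directions of $G$. Restrictions of valid functions to flats are valid.

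**Lemma 4.2.** *In polynomial time we can construct $O(1)$ equations, with $w=O(1)$, that have the following properties.*

*(a) There is a valid function on $\mathbb F^r$ if and only if $\varphi$ is satisfiable.*

*(b) A low degree function on a flat is valid if it is valid on more than $\theta q$ slices in each of two directions.*

*(c) Let $\Lambda$ be a set of at most $q^{3r}$ valid functions on a flat $F$ with free direction $i$. There are small sets $Z_i(f)$, $f\in\Lambda$, such that if $f,f'\in\Lambda$ agree on $F_{i,y}$ for some $y\notin Z_i(f)\cup Z_i(f')$, then $f=f'$.*

*Proof.* Take $H\subseteq\mathbb F$ of size $h/3$, and place the $3N$ literal occurrences at distinct points of $H^r$. Let the permutation $\sigma$ cycle through the occurrences of each variable, and let $\sigma'$ cycle through each clause. Both fix unused points. Let $t(p)\in\{0,1\}$ be the value that makes the literal at $p$ true, with $t=0$ at unused points. Then $\varphi$ is satisfiable exactly when some table $A:H^r\to\mathbb F$ satisfies
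$$A=A\circ\sigma,\qquad\prod_{l=0}^2\big(A\circ\sigma'^{\,l}-t\circ\sigma'^{\,l}\big)=0.$$

Every permutation of $H^r$ is a product of $2r-1$ permutations, each of which changes only one fixed coordinate. This is the Beneš routing [4], found recursively by edge coloring regular bipartite multigraphs.

Introduce a table for every intermediate composition. If $\rho$ changes only coordinate $i$, the relation $A'=A''\circ\rho$ reads
$$A'(p)-\sum_{y\in H}\mathbf 1[\rho(p)_i=y]\,A''(p^{i\to y})=0\qquad(p\in H^r).$$

Extend all tables and coefficients to polynomials of individual degree below $|H|$. Every condition now says that a polynomial of individual degree at most $h$ vanishes on $H^r$. By division, this holds exactly when it equals $\sum_{l=1}^rR_l(p)\prod_{y\in H}(p_l-y)$ for some low degree $R_l$. Add the $R_l$ as tables, and take these identities as equations. Identities that involve only the point $p$ are given direction $1$.

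Finally let $b=2r^2$. For each table $A$ and each $\nu\in\{0,\dots,b\}^r$, include an entry $A_\nu$, with $A_0=A$. Add the equations $A_{\nu+e_i}=\partial_iA_\nu$ for $\nu_i<b$. They have direction $i$, because a derivative is a linear combination of the values on a line. This proves (a).

For (b), take an equation in a free direction $i$. One of the two given directions, say $i'$, differs from $i$. The expression $E(p,x)$ has degree at most $4h$ in $p_{i'}$ and vanishes on more than $4h$ slices in that direction. So it vanishes everywhere.

For (c), collect the entries of $f$ with $\nu_i=0$ into one polynomial $\bar f$ in $p_i$. Its coefficients lie in a finite vector space over $\mathbb F$, which we identify with an extension field. The polynomial $\bar f$ determines $f$. The restriction of $f$ to $F_{i,y}$ determines the *jet* $(\bar f(y),\bar f'(y),\dots,\bar f^{(b)}(y))$.

There are at most $q^{3r+1}$ jets. There are $\Omega(q^{4r})$ monomials of degree at most $\theta^{-2}$ in $b+1$ variables. So some nonzero polynomial $Q_0$ of at most this degree vanishes on all jets. Write $Q[f]=Q(\bar f,\dots,\bar f^{(b)})$. The polynomial $Q_0[f]$ has $q$ roots and degree at most $\theta^{-2}h<\theta q$, so it is zero.

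Let $Q_{l+1}$ be the derivative of $Q_l$ with respect to the last variable that occurs in it. All degrees are below the characteristic, so this sequence ends in a nonzero constant. Let $l(f)\ge1$ be the least $l$ with $Q_l[f]\ne0$. Let $Z_i(f)$ be the set of roots of $Q_{l(f)}[f]$ in $\mathbb F$. This set is small.

Suppose $y\notin Z_i(f)$. The jet at $y$ determines $l=l(f)$, because $Q_l$ is the first polynomial of the sequence that does not vanish on it. Let $\bar f^{(a)}$ be the highest derivative occurring in $Q_{l-1}[f]$. Differentiating the identity $Q_{l-1}[f]=0$ a total of $e\ge1$ times expresses $Q_l[f]\cdot\bar f^{(a+e)}$ through lower derivatives. Since $Q_l[f](y)\ne0$, the jet determines all derivatives at $y$. As $h<q$, it determines $\bar f$. ∎

### 4.2 Local Solutions Are Sparse

A *box of side $d$* is a product $B=B_1\times\dots\times B_r$ of $d$-subsets of $\mathbb F$. The product Ramsey theorem says that, for a fixed number of colors and a fixed $d'$, every coloring of a box of large enough side contains a monochromatic box of side $d'$.

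Put $c_0=r(2r+4)$ and $c_1=r(2r+3c_0+4)$. Choose constants $d_1\ge d_2\ge\dots\ge d_r=c_1$ so that every coloring of a box of side $d_j$ with $2^{r2^r}$ colors contains a monochromatic box of side $d_{j+1}$.

Let $\mathcal S$ be a family of at most $q^3$ subsets of $\mathbb F$. We say that $\mathcal S$ *catches* a set $D$ if either

- $D$ has at least $c_0$ elements in a small member of $\mathcal S$, or
- $D$ has at least $c_1$ elements in a small intersection of at most $c_0+1$ members.

A random $d_1$-subset of $\mathbb F$ is caught with probability $O(q^3\theta^{c_0}+q^{3c_0+3}\theta^{c_1})\le q^{-2r}\le1/K$. There are $2^{O(q^4)}$ families. So Lemma 4.1 gives, in time $2^{O(q^4)}$, sets $D_1,\dots,D_K$ of size $d_1$ such that
$$\text{every family catches }D_u\text{ for only }O(q^4)\text{ indices }u.\tag{2}$$

**Definition 4.3.** For $2\le j\le r$, a *$j$-chart* consists of an index $u\in[K]$, a box $B\subseteq D_u^r$ of side $d_j$, and a function on the union of the $j$-flats that meet $B$. The function must be valid on each of these flats. The chart *uses* its restrictions to them.

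For a multiset $\mathcal E$ of $j$-charts and a function $f$ on a $j$-flat, let $\mathrm{wt}(f)$ be the largest number of charts with a common index that use $f$. Let $\mathrm{wt}(\mathcal E)$ be the sum of $\mathrm{wt}(f)$ over all flats and functions.

**Lemma 4.4.** *Let $2\le j<r$, and let $\mathcal E$ be a multiset of at most $q^{3r}$ $j$-charts. There is a multiset $\mathcal E'$ of $(j+1)$-charts with*
$$|\mathcal E|-O(q^4)\,\mathrm{wt}(\mathcal E)\le|\mathcal E'|\le|\mathcal E|,\qquad\mathrm{wt}(\mathcal E')=O(\mathrm{wt}(\mathcal E)/\theta).$$

*Proof.* To *impose* a family $\mathcal S$ at $f$ means to delete every chart that uses $f$ and whose set $D_u$ is caught by $\mathcal S$. By (2), this deletes $O(q^4)\,\mathrm{wt}(f)$ charts. We will impose $O(1)$ families at each $f$.

*Step 1: one slice determines a function.* On every $j$-flat and in every free direction, apply Lemma 4.2(c) to the functions used there.

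In each chart, color $p\in B$ by the set of pairs $(J,i)$, with $i\in J\subseteq[r]$ and $|J|=j$, for which $p_i\in Z_i(f)$. Here $f$ is the chart's function on the flat through $p$ with free directions $J$. Shrink $B$ to a monochromatic box of side $d_{j+1}$. This increases no weight.

Impose each family $\{Z_i(f)\}$ at $f$. If a chart's color contains some $(J,i)$, then $B_i\subseteq Z_i(f)$ for a function $f$ that it uses, and the chart is deleted. So in every surviving chart,
$$B_i\cap Z_i(f)=\emptyset\quad\text{for every }f\text{ it uses and every free direction }i\text{ of }f.\tag{3}$$

*Step 2: each function has few neighbors.* Fix a $(j+1)$-flat $G$, and call its first three free directions $1,2,3$. Fix a function $f$ on a slice $G_{1,a}$. Let $\mathcal N$ be the set of all functions on slices of $G$ that are used by surviving charts that use $f$.

For $i\ne1$, all members of $\mathcal N$ on $G_{i,y}$ agree with $f$ where $p_1=a$. By (3) and Lemma 4.2(c), there is at most one such member. In the same way, a member on $G_{1,y}$ is determined by any one member in direction $2$ from a chart that contributes it. Hence $|\mathcal N|\le q^2+rq$.

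We define a family $\mathcal S$ with two kinds of sets.

- Let $i\in\{2,3\}$, and let $A\in\mathcal N$ lie on a slice in a direction other than $i$. Include the set $S_i(A)$ of those $y$ for which $G_{i,y}$ carries a member that agrees with $A$ on their common domain.
- Take two members, in directions $2$ and $3$, that differ on their common domain. Include the set of $y$ such that they agree on its part with $p_1=y$. This set has at most $h$ elements.

The family has at most $q^3$ sets. After defining it for all pairs $(G,f)$, impose each family at its $f$.

*Step 3: gluing.* Take a surviving chart and a $(j+1)$-flat $G$ that meets its box. Let $f$ be one of the chart's functions on a slice of $G$ in direction $1$, and let $\mathcal N$ and $\mathcal S$ be as in Step 2. Choose $c_0$ of the chart's functions $A_1,\dots,A_{c_0}$ on distinct slices of $G$ in direction $1$. Put $I_i=\bigcap_lS_i(A_l)$ for $i=2,3$.

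We have $B_i\subseteq I_i$, and $\mathcal S$ does not catch $D_u$. So neither $I_2$ nor $I_3$ is small. A member at $y\in I_2$ and a member at $y'\in I_3$ agree at $c_0$ values of $p_1$ from $D_u$. Since $D_u$ is not caught, they agree on their whole common domain.

Interpolate a low degree function $g$ on $G$ through $h+1$ of the members indexed by $I_2$. It agrees with every member indexed by $I_3$, and hence with every member indexed by $I_2$. By Lemma 4.2(b), $g$ is valid.

Now let $A$ be a function of the chart on a slice of $G$ in a direction other than $2$. The set $I_2\cap S_2(A)$ contains $B_2$, so it is not small. Therefore $g$ agrees with $A$. We conclude that $g$ extends all the chart's functions on slices of $G$.

Do this for every $G$ that meets $B$. If two distinct such flats intersect, their intersection lies in a slice of each that meets $B$. So the two extensions agree there, and we obtain a $(j+1)$-chart.

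*Step 4: the weight.* Fix $(G,f)$. Every $g$ obtained from this pair agrees with the members of $\mathcal N$ in direction $2$ at more than $\theta q$ positions. Two distinct such $g$ share at most $h$ of these positions. If there were $z=\lceil2/\theta\rceil$ of them, they would cover at least $2q-z^2h>q$ positions, which is impossible.

So each $f$ gives rise to $O(1/\theta)$ functions $g$. Also $\mathrm{wt}(g)$ is at most the total weight of the functions $f$ that give rise to it. The weight bound follows. ∎

**Corollary 4.5.** *If $\varphi$ is unsatisfiable, every multiset $\mathcal E$ of at most $q^{3r}$ $2$-charts satisfies $|\mathcal E|=O(q^5)\,\mathrm{wt}(\mathcal E)$.*

*Proof.* Apply Lemma 4.4 for $j=2,\dots,r-1$. The weight grows by a factor of at most $O(\theta^{-r})=O(q)$. By Lemma 4.2(a), no $r$-chart exists. ∎

### 4.3 Reduction to $k$-Median

A *label* for $u$ is a function on the union of the $2$-flats that meet $D_u^r$, valid on each of them. It has $O(q^2\log q)$ bits, so we encode labels as strings of length $L=q^3$.

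Let $t$ be the power of two in $[Tq^2,2Tq^2)$. Put $s=Tq^5$ and $M=4ts\le q^{2r}$. We construct sets $Y_1,\dots,Y_M\subseteq\{0,1\}^L$ with two properties.

- **(Y1)** Every string lies in at least $s$ and at most $9s$ of the sets.
- **(Y2)** For every collection of at most $Tq$ strings, only $O(Tq^4)$ of the sets contain $2r$ or more of them.

To do so, take a random polynomial of degree below $2r$ over $\mathbb F_{2^L}$. Let $Y$ be the set of strings whose image begins with $\log_2t$ zeros. Memberships in $Y$ are $2r$-wise independent and have probability $1/t$. So $Y$ contains $2r$ strings of a given collection with probability at most $q^{-2r}$. There are $2^{O(Tq^4)}$ events in all, and Lemma 4.1 gives the sets in time $2^{O(Tq^4)}$.

**Facilities.** The *sites* are the pairs $(u,i)\in[K]\times[M]$. Place them at distinct integers, with one facility at each. Let
$$k=KM-Ks.$$
Note that $KM\le8T^3q^{r+13}\le q^{3r}$.

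**Groups.** A *labelling at $p\in\mathbb F^r$* chooses one label each for some of the indices $u$ with $p\in D_u^r$. The chosen labels must agree on the *star* of $p$, which is the union of the $2$-flats through $p$. The labelling *accepts* $(u,i)$ if it chooses a label for $u$ and that label lies in $Y_i$.

Let $z=Tq^4$. Create a group for every $p$ and every sequence of $z^2$ sites $(u,i)$ with $p\in D_u^r$. The group has one client at each term of the sequence. Its budget is the largest number of terms accepted by a labelling at $p$, or $1$ if that number is zero.

A budget is computed by trying every function on the star and then optimizing each $u$ separately. The whole instance is built in time $2^{O(T^2q^9)}$.

**Lemma 4.6.** *If $\varphi$ is satisfiable, then $\mathrm{OPT}=0$. Otherwise no solution has cost zero and violation $T$.*

*Proof.* If $\varphi$ is satisfiable, restrict a valid function on $\mathbb F^r$ to obtain a label for every $u$. By (Y1), these labels accept at least $Ks$ sites. Close $Ks$ of them, discard their clients, and open all other facilities. The labels form a labelling at every $p$, so every budget is respected.

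Now suppose $\varphi$ is unsatisfiable and some solution has cost zero and violation $T$. Its set $X$ of closed sites has size at least $Ks$, and all clients at $X$ are discarded. Let $X_p=\{(u,i)\in X:p\in D_u^r\}$.

*Claim: for every nonempty $X'\subseteq X_p$, some labelling at $p$ accepts at least $|X'|/(8T)$ sites of $X'$.*

Suppose not. For a function $a$ on the star of $p$, let $\phi_a(u)$ be the largest fraction of the sites of $X'$ with index $u$ that one label extending $a$ accepts. It is zero if there is no such label. If $u$ is the index of a uniformly random site of $X'$, then $\mathbb E\phi_a(u)<1/(8T)$ for every $a$.

By Lemma 4.1 there is a sequence of $z$ indices on which every $\phi_a$ sums to at most $z/(4T)+L+1$. For each term $u$, the same lemma gives a sequence of $z$ sites of $X'$ with index $u$, of which any label extending any $a$ accepts at most $2z\phi_a(u)+L+1$.

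These $z^2$ sites define a group whose budget is at most
$$\frac{z^2}{2T}+3z(L+1)<\frac{z^2}T.$$
All $z^2$ of its clients are discarded. This contradiction proves the claim.

By the claim and greedy covering, there is a set $\mathcal L_p$ of $O(T\log q)$ labellings at $p$ that together accept all of $X_p$. Let $\Lambda_u$ be the set of labels given to $u$ by the members of $\mathcal L_p$, over all $p\in D_u^r$. There are $O(1)$ such points, so $|\Lambda_u|\le Tq$.

Remove from $X$ every $(u,i)$ with $|Y_i\cap\Lambda_u|\ge2r$. By (Y2), at least $Ks/2$ sites remain.

For each remaining site $(u,i)$, color every $p\in D_u^r$ by the label of $u$ in some member of $\mathcal L_p$ that accepts the site. All colors lie in $Y_i\cap\Lambda_u$, so there are fewer than $2r$ of them. A monochromatic box of side $d_2$, together with the restriction of its label, is a $2$-chart. Let $\mathcal E$ contain one such chart for each remaining site.

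Suppose the chart of a site uses $f$ on a $2$-flat $F$. Then for some $p\in F$, the site is accepted by a member of $\mathcal L_p$ whose function on the star restricts to $f$. By (Y1), one labelling accepts at most $9s$ sites of any given index. A star contains $\binom r2$ flats. So
$$\mathrm{wt}(\mathcal E)\le9s\binom r2\sum_p|\mathcal L_p|=O(sTq^r\log q).$$
Corollary 4.5 now gives $Ks/2\le|\mathcal E|=O(sTq^{r+5}\log q)$. This contradicts $K=Tq^{r+6}$. ∎

*Proof of Theorem 1.2.* We may assume $\epsilon<1-3\alpha$. Put $\gamma=\alpha(r+14)/(1-3\alpha)$. Since $\alpha<1/5$, we have $\alpha/(1-3\alpha)<1/2$. So we can fix $r$ large enough that
$$2\gamma+9<r-4\qquad\text{and}\qquad(1-\epsilon)(r+14)<r-4.$$

Take $T=\lceil q^\gamma\rceil$. Since $N=\Theta(q^{r-4})$, the instance is built in time $2^{o(N)}$. Moreover
$$k\le q^{3\gamma+r+14}=q^{(r+14)/(1-3\alpha)}.$$
Hence $k^\alpha\le T$ and $k^{1-3\alpha-\epsilon}=o(N)$.

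An algorithm as in the theorem would therefore run in time $2^{o(N)}$. By Lemma 4.6, it returns a solution of cost zero and violation $T$ exactly when $\varphi$ is satisfiable. This contradicts ETH. The same reduction applied to a randomized algorithm contradicts randomized ETH. ∎
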